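\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{parskip,amsmath,amssymb,amsthm,paralist,algorithm,algorithmic,hyperref}

\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\Rref}{\mathsf{Reg}_{\mathrm{ref}}}
\newcommand{\Rexp}{\mathsf{Reg}_{\mathrm{exp}}}
\newcommand{\Exp}{\mathbf{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Kinf}{K_{\inf}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Optimal regret for bandits with adversarial scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the optimal regret of multi-armed bandits with \emph{adversarial scaling}, where the mean reward of an arm is its intrinsic quality $\theta(a)$ times an unobserved factor $q^t$ chosen by an adaptive adversary. Let $Q$ be the expected total scaling and normalize the best quality to $1$. We give a parameter-free algorithm whose regret with $k$ arms is always $O(\sqrt{kQ})$ and, when the best arm $a^\star$ is unique, at most
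\[
\sum_{a\ne a^\star}\frac{1-\theta(a)}{\theta(a)\log\theta(a)+1-\theta(a)}\,\log Q+O(\log\log Q).
\]
The first bound is minimax optimal and the leading constant of the second is best possible. On i.i.d.\ instances the same algorithm attains the Burnetas--Katehakis constant, so robustness to scaling costs nothing to leading order. We also remove the extra factor of $k$ from the elimination bound of Lykouris, Mirrokni, and Paes Leme, answering a question of theirs.
\end{abstract}

\section{Introduction}\label{sec:intro}
In a multi-armed bandit problem, a learner repeatedly plays one of $k$ arms and sees only the reward of that arm. When rewards are i.i.d., the price of learning is known exactly: regret grows logarithmically with the horizon $T$, with a constant given by Kullback--Leibler divergences \cite{LR85,BK96}. Algorithms that attain this constant compare rewards collected at different times. In display advertising such comparisons can mislead, since the willingness of users to click on any ad changes from hour to hour.

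Lykouris, Mirrokni, and Paes Leme \cite{LMP20}, building on Trac\`a and Rudin \cite{TR15}, capture this effect through mean rewards of the form
\[
\mu^t(a)=q^t\cdot\theta(a),
\]
where the factor $q^t\in[0,1]$ is adversarial and hidden. With $\max_a\theta(a)=1$ and $\Delta(a)=1-\theta(a)$, they prove the regret bounds
\[
O\Big(\sum_{a\neq a^\star}\frac{k\log(kT)}{\Delta(a)}\Big)
\qquad\text{and}\qquad
O\Big(\frac{k\log T}{\min_{a\ne a^\star}\Delta(a)}\Big)
\]
for their elimination algorithm AAEAS and for the BROAD algorithm of Wei and Luo \cite{WL18}, respectively. They remark that in the second bound $T$ can be replaced by the total scaling. Both bounds can exceed the i.i.d.\ rate by a factor of order $k$. On the other hand, they exhibit simple attacks on UCB and Thompson Sampling. This leaves a basic question:
\begin{center}
\emph{How much regret must a learner pay to be robust to adversarial scaling?}
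\end{center}

\paragraph{Our contribution.}
We show that, to leading order, the learner pays nothing. Write $Q=\Exp\sum_tq^t\le T$ and
\begin{equation}\label{eq:constants}
H=\sum_{a:\Delta(a)>0}\frac1{\Delta(a)},\qquad
C^\star=\sum_{a:\Delta(a)>0}\frac{\Delta(a)}{d(\theta(a))},\qquad
d(x)=x\log x+1-x .
\end{equation}
The function $d(x)$ is the divergence between Poisson distributions with means $x$ and $1$, and $H\le C^\star\le 2H$.

Our main result (Theorem~\ref{thm:main}) is an algorithm that knows only $k$ and whose regret against every adaptive adversary is $O(\sqrt{kQ})$. If the best arm is unique, its regret is also at most
\[
C^\star L+O\big(H\log(HL)\big),\qquad L=\log(Q+8).
\]
This holds at every horizon, with an absolute constant in the second term. It implies the bound $O(HL)$, which improves both guarantees of \cite{LMP20}. Neither the constant $C^\star$ nor the rate $\sqrt{kQ}$ can be improved (Section~\ref{sec:attacks}).

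The algorithm also adapts to milder environments (Theorem~\ref{thm:adapt}). If the adversary keeps $q^t$ above an unknown level $q$, the leading constant drops to the Lai--Robbins constant of the Bernoulli instance with means $q\theta(a)$. If the rewards are i.i.d., it drops to the optimal constant for those particular distributions.

Finally, \cite{LMP20} ask whether an elimination algorithm can avoid their extra factor of $k$. Theorem~\ref{thm:elim} gives such an algorithm. Its high-probability bound does not depend on $T$ or $Q$, and it allows several optimal arms.

\paragraph{Related work.}
We know of no improvement of \cite{LMP20} stated for this model. Three neighboring lines of work provide benchmarks and ideas that we use.
\begin{compactitem}
\item Works on \emph{best of both worlds} combine adversarial guarantees with i.i.d.\ regret of the optimal order \cite{ZS21,Ito21,ITH22,Zha26}. The per-arm learning rates of \cite{Ito21,ITH22} could plausibly be adapted to give $O(H\log T)$ under adversarial scaling, so we regard that rate as the benchmark to beat. These analyses do not give the optimal constant for general bounded rewards even in the i.i.d.\ case, where the bound of \cite{ITH22} is about twice the variance-dependent lower bound. Square-root bounds in terms of the best arm's total reward go back to \cite{ACFS02,AB10}. What is new in our $\sqrt{kQ}$ bound is that it holds together with the exact logarithmic one. We use the forecaster of Audibert and Bubeck \cite{AB10} and the self-bounding analysis of \cite{WL18,ZS21}.

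\item Works on \emph{asymptotic optimality} attain the exact constant for bounded i.i.d.\ rewards \cite{HT10}, also together with the minimax rate \cite{GHMS22}. These policies are deterministic, so a scaling adversary can hide the best arm from them \cite{LMP20}. Closest to our design is the work of Jin and Zhou \cite{JZ26} on Gaussian bandits with additive corruptions. They too take a reference from a robust base algorithm, regulate exploration by mixture evidence, and show that the base algorithm costs only $O(\log\log T)$. Their constant is exact when the total corruption is $o(\log T)$. A scaling adversary may move the means by a total of order $T$, so our comparisons must be randomized within each round and no parameter may depend on the number of rounds.

\item Works on \emph{sequential testing} supply our statistics. The identity of the arm that produces the next success does not depend on a common multiplicative factor. This is the principle of Cox's partial likelihood \cite{Cox72}, and Lindon and Malek \cite{LM22} use it for inference in the same product model. Updating only after successes is the reward--inaction rule of learning automata \cite{NT89}. Our tests use the method of mixtures \cite{Rob70}, and we mix over the parameters of a dual formula for the divergence as in \cite{AJK21}.
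\end{compactitem}

\section{Model}\label{sec:model}
There are $k\ge2$ arms with unknown intrinsic means $\theta(a)\in[0,1]$, normalized so that $\max_a\theta(a)=1$. We fix an arm $a^\star$ with $\theta(a^\star)=1$. Round $t=1,\dots,T$ proceeds as in \cite{LMP20}:
\begin{compactitem}
\item The learner commits to a distribution $p^t$ over arms.
\item Knowing $p^t$ and the whole past, the adversary picks $q^t\in[0,1]$ and distributions $\mathcal F^t(a)$ on $[0,1]$ with means $q^t\theta(a)$.
\item Rewards $r^t(a)\sim\mathcal F^t(a)$ and, independently, an arm $a^t\sim p^t$ are drawn. The learner sees only $r^t(a^t)$.
\end{compactitem}
Our algorithms then draw a bit $c^t$ with mean $r^t(a^t)$, and we call the event $c^t=1$ a \emph{click}. We write $\Exp_t$ for expectation given the past and the adversary's choice in round $t$. Under this conditioning, a click on arm $a$ has probability $p^t(a)q^t\theta(a)$. An i.i.d.\ instance with best mean $q$ is a special case with $q^t\equiv q$.

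\paragraph{Regret.}
The pseudo-regret and the total scaling are
\[
\Reg=\Exp\sum_{t=1}^Tq^t\Delta(a^t),\qquad Q=\Exp\sum_{t=1}^Tq^t,
\]
so $\Reg\le Q\le T$. Logarithms are natural unless a base is shown, $0\log0=0$, and $\kl$ is the divergence between Bernoulli distributions. The expansion $d(1-\Delta)=\sum_{j\ge2}\Delta^j/(j(j-1))$ gives
\begin{equation}\label{eq:d}
\Delta(a)^2/2\le d(\theta(a))\le\Delta(a)^2 .
\end{equation}

\section{Optimal algorithms under adversarial scaling}\label{sec:algorithms}
We present an elimination algorithm (Section~\ref{ssec:elim}) and then our main algorithm (Section~\ref{ssec:tap}). Both measure the evidence against an arm by a product that is a supermartingale if the arm is optimal, whatever the adversary does. The first algorithm shows this idea in its simplest form.

\subsection{Active Arm Elimination with Pairwise Tests}\label{ssec:elim}
AAEAS, a variant of Active Arm Elimination \cite{EMM06}, builds its confidence radius from the reward of all arms together. This can be $k$ times the reward of the two arms being compared, which causes the extra factor. We compare two arms using only their own clicks.

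\begin{algorithm}[H]
\caption{Active Arm Elimination with Pairwise Tests}\label{alg:elim}
\begin{algorithmic}
\STATE Given $\delta\in(0,1)$, set $\A=[k]$ and $R(a)=0$ for all $a$.
\FOR{$t=1,2,\dots$}
\STATE Play $a^t$ uniformly at random from $\A$ and set $R(a^t)\gets R(a^t)+c^t$.
\STATE Remove every $a\in\A$ for which some $b\in\A$ and some integer $j\ge1$ satisfy
\[
Z_j(a,b):=(1+2^{-j})^{R(b)}(1-2^{-j})^{R(a)}\ge 2kj^2/\delta .
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}
An active arm with the most clicks is not removed, so $\A$ is never empty.

\begin{theorem}\label{thm:elim}
With probability at least $1-2\delta$, Algorithm~\ref{alg:elim} satisfies, for all $T$ and all arms $a$ with $\Delta(a)>0$,
\[
\sum_{t\le T:\,a^t=a}q^t\Delta(a)\le\frac{96}{\Delta(a)}\log\frac{2k\log_2(8/\Delta(a))}{\delta}.
\]
In particular, for $T\ge2$ the choice $\delta=1/T$ gives $\Reg=O(H\log(kT))$.
\end{theorem}

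The only concentration tool in this paper is the following.
\begin{lemma}[optional stopping and Ville's inequality]\label{lem:ville}
Let $(X_t)$ be a nonnegative supermartingale starting at $1$, and let $\tau$ be a bounded stopping time. Then $\Exp X_\tau\le1$. Given the history up to $\tau$, the probability that $X_t\ge u$ for some $t\ge\tau$ is at most $X_\tau/u$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:elim}]
We show that $a^\star$ survives and that each suboptimal arm is removed before it causes much regret. Each process below involves two arms and is stopped after the round in which the first of them is removed.

\paragraph{First property.}
In one round, $Z_j(a^\star,b)$ is multiplied by a factor with conditional mean $1-2^{-j}q^t\Delta(b)/|\A|\le1$. By Lemma~\ref{lem:ville}, the probability that $a^\star$ is ever removed is at most $\sum_b\sum_j\delta/(2kj^2)\le\delta$.

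\paragraph{Second property.}
Fix $a$ with $\Delta=\Delta(a)>0$ and write $\theta=\theta(a)$. Choose $j$ such that $\gamma=2^{-j}\in(\Delta/8,\Delta/4]$, and put $\eta=\Delta^2/48$. Let $\Gamma$ be the running sum of $q^t$ over rounds in which $a$ is played, and let $X=e^{\eta\Gamma}/Z_j(a,a^\star)$.

If $a^\star$ is played, $X$ is multiplied by a factor with mean $1-q^t\gamma/(1+\gamma)$. If $a$ is played, the mean is
\[
e^{\eta q^t}\Big(1+\frac{q^t\theta\gamma}{1-\gamma}\Big)\le1+\frac{q^t\theta\gamma}{1-\gamma}+\frac83\eta q^t ,
\]
since $e^{\eta q^t}\le1+2\eta q^t$ and the bracket is at most $4/3$. The two cases are equally likely, and
\[
\frac{\theta\gamma}{1-\gamma}-\frac{\gamma}{1+\gamma}
=\gamma\,\frac{\gamma(1+\theta)-\Delta}{1-\gamma^2}\le-\frac{\gamma\Delta}2\le-\frac{\Delta^2}{16}\le-\frac83\eta .
\]
So $X$ is a supermartingale, and it stays below $k/\delta$ with probability at least $1-\delta/k$. The elimination rule keeps the stopped process $Z_j(a,a^\star)$ below $4kj^2/\delta$. If in addition $a^\star$ survives, then $\eta\Gamma\le2\log(2kj/\delta)$ at all times. Since $j\le\log_2(8/\Delta)$, a union bound over arms proves the first claim.

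For $\delta=1/T$, the failure event and the arms with $\Delta(a)<1/T$ together contribute at most $3$ to $\Reg$. Summing the first claim over the other arms proves the second.
\end{proof}

\subsection{Tsallis Entropy with Probes}\label{ssec:tap}
In a comparison at equal sampling rates, the best arm is as noisy as the arm being tested, which costs a constant factor. To reach the optimal constant we must sample a suspect arm much less often than a reference that is nearly optimal.

Our reference is a distribution $\rho$ learned with Tsallis-entropy regularization and updated only when it earns a click. A \emph{search round} is either a \emph{reference pull} from $\rho$ or, with small probability, a \emph{probe} of an arm against which the evidence is still insufficient. Such arms are called \emph{active}. The arm of the latest reference click is the \emph{incumbent}. When no other arm is active, we suspend the search and play the incumbent in an \emph{exploitation round}. Clicks earned in exploitation raise the required level of evidence, so arms can become active again.

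Evidence is accumulated by betting. A \emph{bet} is a pair $(y,z)\in[0,1]\times[0,\infty)$, with the affine payoff
\[
\ell_{y,z}(r)=yr-z(1-r).
\]
A bet against $a$ gains from high reference rewards and loses from high rewards in probes of $a$. Bets with $z=0$ ignore zero rewards and will yield the constant $C^\star$. The others yield the smaller constants in milder environments. We average over the prior $\pi$ under which $y$ is uniform and, independently, $z$ equals $0$ with probability $1/2$ and is standard exponential otherwise. Finally, let $f(s)=s(1+\log s)^2$, so that $\sum_{s\ge1}1/f(s)\le2$.

\begin{algorithm}[H]
\caption{Tsallis Entropy with Probes (TEP)}\label{alg:tep}
\begin{algorithmic}
\STATE Set $n=k$, $s=1$, and $G(a)=0$, $M^{y,z}(a)=1$ for all arms and bets. There is no incumbent.
\FOR{$t=1,2,\dots$}
\STATE Let $W(a)=\int M^{y,z}(a)\,d\pi(y,z)$ and $\A=\{a:W(a)<n^3f(s)\}$.
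\IF{there is an incumbent $b$ and $\A\subseteq\{b\}$}
\STATE \emph{Exploit:} play $b$ and set $s\gets s+c^t$.
\ELSE
\STATE \emph{Search:} let $\beta=6\sqrt n$, $\epsilon=1/\sqrt{kn}$, and $w=1/(1+\epsilon|\A|)$.
\STATE Let $\rho$ maximize $\langle\rho,G\rangle+2\beta\sum_a\sqrt{\rho(a)}$ over distributions on arms.
\STATE Make a reference pull $a^t\sim\rho$ with probability $w$. Otherwise probe an active arm, each one having probability $w\epsilon$. Let $r$ be the reward.
\FOR{every bet with $z<\lfloor1/(2\epsilon)\rfloor$}
\STATE After a reference pull, multiply $M^{y,z}(a)$ by $1+\epsilon\,\ell_{y,z}(r)$ for every $a\in\A$.
\STATE After a probe of $a$, multiply $M^{y,z}(a)$ by $1-\ell_{y,z}(r)$.
\ENDFOR
\IF{the round was a reference pull and $c^t=1$}
\STATE Make $a^t$ the incumbent. Set $G(a^t)\gets G(a^t)+1/\rho(a^t)$ and $n\gets n+1$.
\ENDIF
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}
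In a search round $p^t(a)=w\rho(a)+w\epsilon\ind[a\in\A]$. The type of the pull is drawn together with $a^t$, after the adversary has moved.

\begin{theorem}\label{thm:main}
Let $L=\log(Q+8)$, and let $H$ and $C^\star$ be as in \eqref{eq:constants}. For every horizon and every adversary, TEP satisfies the following, with absolute constants in the $O(\cdot)$ terms.
\begin{compactenum}[(a)]
\item $\Reg=O(\sqrt{kQ})$.
\item If the best arm is unique, then $\Reg\le C^\star L+O(H\log(HL))$, and also $\Reg=O(HL)$.
\end{compactenum}
\end{theorem}

For $q\in(0,1)$, let $\Kinf(\mathcal F,q)$ be the infimum of $\mathrm{KL}(\mathcal F\|\mathcal F')$ over distributions $\mathcal F'$ on $[0,1]$ with mean above $q$, and let
\[
C(q)=\sum_{a\ne a^\star}\frac{q\Delta(a)}{\kl(q\theta(a),q)} .
\]

\begin{theorem}\label{thm:adapt}
Suppose that the best arm is unique, and let $q\in(0,1)$. As $T\to\infty$, TEP satisfies the following.
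\begin{compactenum}[(a)]
\item If $q^t\ge q$ in every round, then $\Reg\le C(q)\log T+O(\log\log T)$.
\item If rewards are i.i.d.\ with distributions $\mathcal F(a)$ and best mean $q$, then
\[
\Reg\le\sum_{a\ne a^\star}\frac{q\Delta(a)}{\Kinf(\mathcal F(a),q)}\log T+O(\log\log T).
\]
\end{compactenum}
The hidden constants depend only on $\theta$ and $q$ in (a), and only on the distributions in (b).
\end{theorem}

\paragraph{Notation and decomposition.}
\emph{Phase} $n$ consists of the rounds that begin with that value of the counter $n$. It ends with a reference click. The quantities $\beta_n,\epsilon_n,G_n,\rho_n$ are constant during a phase, and so are
\[
m_n=\sum_a\rho_n(a)\theta(a),\qquad V_n=\sum_{a\ne a^\star}\sqrt{\rho_n(a)}\le\sqrt k\le\sqrt n .
\]
Inside a sum over rounds $t\le T$, the letter $n$ denotes the phase of round $t$. We write $\A_t,W_t,w_t$ for the values at the start of round $t$, with $w_t=0$ in exploitation rounds. The symbols $W(a)$ and $M^{y,z}(a)$ denote values after round $T$. Let $N$ and $S$ be the final values of $n$ and $s$, and put $\Lambda=\Exp\log N\ge\log2$.

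The regret splits over reference pulls, probes, and exploitation rounds:
\begin{equation}\label{eq:split}
\Reg=\Rref+\sum_a\Delta(a)Y(a)+\Rexp,
\end{equation}
where
\[
\Rref=\Exp\sum_tw_tq^t(1-m_n),\qquad Y(a)=\Exp\sum_tw_tq^t\epsilon_n\ind[a\in\A_t].
\]
Round $t$ yields a reference click with conditional probability $w_tq^tm_n$. Hence, for bounded $g_n$ determined at the start of phase $n$,
\begin{equation}\label{eq:clock}
\Exp\sum_tw_tq^tm_ng_n=\Exp\sum_{n=k}^{N-1}g_n .
\end{equation}
If $0\le g_n\le1$, writing $1=(1-m_n)+m_n$ gives
\begin{equation}\label{eq:clock2}
\Exp\sum_tw_tq^tg_n\le\Rref+\Exp\sum_{n=k}^{N-1}g_n .
\end{equation}
The expected number of clicks is at most $Q$, so $\Exp[N-k]\le Q$ and $\Exp S\le1+Q$. Comparison with integrals and Jensen's inequality give
\begin{equation}\label{eq:sums}
\Exp\sum_{n=k}^{N-1}\sqrt{k/n}\le2\sqrt{kQ},\qquad\Exp\sum_{n=k}^{N-1}\frac1n\le\Lambda .
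\end{equation}
Finally, $\epsilon_n\le1/k\le1/2$, and every updated bet has $z\le1/(2\epsilon_n)\le n/2$. So the multipliers satisfy
\begin{equation}\label{eq:range}
\tfrac12\le1+\epsilon_n\ell_{y,z}(r)\le\tfrac32,\qquad0\le1-\ell_{y,z}(r)\le n .
\end{equation}

The next three lemmas bound the three terms of \eqref{eq:split}. A fourth shows that $\Lambda$ is only doubly logarithmic in $Q$.

\begin{lemma}[reference pulls]\label{lem:ref}
In every phase, $m_n\ge\rho_n(a^\star)\ge1/(9n)$. Moreover $\Rref\le24k+50\sqrt{kQ}$. If the best arm is unique, then $\Rref\le48k+625H\Lambda$.
\end{lemma}

\begin{proof}
Define the potential
\begin{equation}\label{eq:dual}
\Phi_n(G)=\max_\rho\Big\{\langle\rho,G\rangle+2\beta_n\sum_a\sqrt{\rho(a)}\Big\}
=\min_{x>\max_aG(a)}\Big\{x+\sum_a\frac{\beta_n^2}{x-G(a)}\Big\}.
\end{equation}
The two forms agree because $2\beta_n\sqrt{\rho(a)}\le\rho(a)(x-G(a))+\beta_n^2/(x-G(a))$, with equality when $\sqrt{\rho(a)}=\beta_n/(x-G(a))$, and exactly one $x$ makes this $\rho$ a distribution. Let $x_n$ be the minimizer for $G_n$. With $e_b$ the $b$-th unit vector, set
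\[
D_n(b)=\Phi_n\big(G_n+e_b/\rho_n(b)\big)-\Phi_n(G_n)-1,\qquad u_n(b)=\frac1{\beta_n\sqrt{\rho_n(b)}}.
\]
Using $\rho_n$ in the maximum shows that $D_n(b)\ge0$. If $u=u_n(b)\le1/2$, then using $x_n$ in the minimum changes only the $b$-th summand, from $1/u$ to $1/(u(1-u))$. In that case
\begin{equation}\label{eq:stab}
D_n(b)\le\frac1{1-u}-1\le2u_n(b)\le1 .
\end{equation}

\emph{The weights are never too small.} We show by induction that $\Phi_n(G_n)\le2(n-k)+2\beta_n\sqrt k$. Equality holds at $n=k$. If the bound holds at $n$, then $x_n\le\Phi_n(G_n)\le14n$, so for all $b$,
\[
u_n(b)=\frac{x_n-G_n(b)}{\beta_n^2}\le\frac{14}{36}\le\frac12 .
\]
By \eqref{eq:stab}, the click raises the potential by at most $2$. Replacing $\beta_n$ by $\beta_{n+1}$ raises it by at most $2(\beta_{n+1}-\beta_n)\sqrt k$. This completes the induction. Thus $u_n(b)\le1/2$ always, which means $\rho_n(b)\ge1/(9n)$.

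\emph{Stability.} Let $i$ maximize $\rho_n$, and use $x=x_n+1/\rho_n(i)$ to bound $\Phi_n(G_n+e_i/\rho_n(i))$. The $i$-th summand is unchanged. For $a\ne i$, the summand $\beta_n\sqrt{\rho_n(a)}$ is divided by $1+v$, where $v=\sqrt{\rho_n(a)}/(\beta_n\rho_n(i))$. Since $1/(1+v)\le1-v+v^2$,
\[
D_n(i)\le\frac1{\rho_n(i)}-1-\sum_{a\ne i}\frac{\rho_n(a)}{\rho_n(i)}+\sum_{a\ne i}\frac{\rho_n(a)^{3/2}}{\beta_n\rho_n(i)^2}
\le\sum_{a\ne i}\frac{\sqrt{\rho_n(a)}}{\beta_n\rho_n(i)} .
\]
Using \eqref{eq:stab} for the other arms, and then $\rho_n(i)\ge\rho_n(a^\star)$, we get
\begin{equation}\label{eq:stab2}
\sum_b\rho_n(b)D_n(b)\le\frac3{\beta_n}\sum_{a\ne i}\sqrt{\rho_n(a)}\le\frac{V_n}{2\sqrt n}.
\end{equation}

\emph{Telescoping.} Let $\Psi_n=\Phi_{n-1}(G_n)-2\beta_{n-1}$. Then $\Psi_k\le12k$ and $\Psi_N\ge G_N(a^\star)$. If phase $n$ ends with a click on $b$, using $\rho_n$ in the maximum that defines $\Phi_{n-1}(G_n)$ gives
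\[
\Psi_{n+1}-\Psi_n\le1+D_n(b)+2(\beta_n-\beta_{n-1})\Big(\sum_a\sqrt{\rho_n(a)}-1\Big)\le1+D_n(b)+\frac{12V_n}{\sqrt n}.
\]
A reference click on $b$ has conditional probability $w_tq^t\rho_n(b)\theta(b)$. Hence $\Exp G_N(a^\star)=\Exp\sum_tw_tq^t$, and by \eqref{eq:clock} we have $\Rref=\Exp[G_N(a^\star)-(N-k)]$. Summing the increments and using \eqref{eq:stab2} with $\theta(b)\le1$,
\[
\Rref\le12k+\Exp\sum_tw_tq^t\frac{V_n}{\sqrt n}\Big(\frac12+12m_n\Big)
\le12k+\frac{\Rref}2+\frac{25}2\,\Exp\sum_{n=k}^{N-1}\frac{V_n}{\sqrt n}.
\]
The last step uses $\frac12+12m_n=\frac12(1-m_n)+\frac{25}2m_n$, the bound $V_n\le\sqrt n$, and \eqref{eq:clock}. Therefore
\begin{equation}\label{eq:ref}
\Rref\le24k+25\,\Exp\sum_{n=k}^{N-1}\frac{V_n}{\sqrt n},
\end{equation}
and \eqref{eq:sums} gives the first regret bound.

If the best arm is unique, the AM--GM inequality gives
\[
\frac{25V_n}{\sqrt n}\le\sum_{a\ne a^\star}\Big(\frac{\rho_n(a)\Delta(a)}2+\frac{625}{2n\Delta(a)}\Big)=\frac{1-m_n}2+\frac{625H}{2n}.
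\]
By \eqref{eq:clock}, $\Exp\sum_{n=k}^{N-1}(1-m_n)\le\Rref$. Substituting in \eqref{eq:ref} and rearranging gives the second bound.
\end{proof}

Exploitation carries a particular risk. An incumbent with tiny quality is rarely clicked, so the counter $s$ barely moves and a mistake lasts a long time. However, such an arm is also unlikely to earn the click that makes it the incumbent, and the two effects cancel.

\begin{lemma}[exploitation]\label{lem:exploit}
$\Rexp\le54$.
\end{lemma}

\begin{proof}
Consider a search round in which $a^\star$ is active, and an updated bet with payoff $\ell$. As $\ell$ is affine and nondecreasing, the multiplier of $M^{y,z}(a^\star)$ has conditional mean
\[
1+w_t\epsilon_n\big(\ell(q^tm_n)-\ell(q^t)\big)\le1 .
\]
So $X_t=W_t(a^\star)$ is a nonnegative supermartingale starting at $1$.

There is no exploitation in phase $k$. Fix $n\ge k$, and suppose that phase $n$ ends in round $\tau\le T$ with a click on $b$. Then $\theta(b)>0$ almost surely. Exploitation in phase $n+1$ causes regret only if $b\ne a^\star$. In that case an exploitation round $t$ with counter value $s$ requires $X_t\ge n^3f(s)$, and each value of $s$ accounts for at most one click. By Lemma~\ref{lem:ville}, given the history through round $\tau$, the expected number of exploitation clicks in phase $n+1$ is at most
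\[
\sum_{s\ge1}\frac{X_{\tau+1}}{n^3f(s)}\le\frac{2X_{\tau+1}}{n^3}.
\]
An exploitation round has click probability $q^t\theta(b)$ and regret at most $q^t$. So the conditional expected exploitation regret of phase $n+1$ is at most $2X_{\tau+1}/(n^3\theta(b))$.

Round $\tau$ is a reference pull, so $\frac12X_\tau\le X_{\tau+1}\le\frac32X_\tau$ by \eqref{eq:range}. A round $t$ of phase $n$ ends the phase on arm $b$ with probability $w_tq^t\rho_n(b)\theta(b)$. Using $m_n\ge1/(9n)$, we obtain
\begin{align*}
\Exp\Big[\ind[\tau\le T]\frac{X_{\tau+1}}{\theta(b)}\Big]
&\le\frac32\,\Exp\sum_{t\text{ in phase }n}X_tw_tq^t
\le\frac{27n}2\,\Exp\sum_{t\text{ in phase }n}X_tw_tq^tm_n\\
&=\frac{27n}2\,\Exp\big[\ind[\tau\le T]X_\tau\big]
\le27n\,\Exp\big[\ind[\tau\le T]X_{\tau+1}\big]\le27n .
\end{align*}
The last step is optional stopping at the end of round $\min(\tau,T)$. Hence $\Rexp\le\sum_{n\ge2}54/n^2\le54$.
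\end{proof}

To bound the probes we use two facts about the evidence. First, $W(a)$ changes only while $a$ is active, so \eqref{eq:range} gives $W(a)\le N^4f(S)$. Since $\log f$ is concave and increasing,
\begin{equation}\label{eq:cap}
\Exp\log W(a)\le L+2\log(1+L)+4\Lambda .
\end{equation}
Second, nearby bets earn nearly as much. Suppose that $y'\le y$, $z'\ge z$, and $\lfloor z'\rfloor=\lfloor z\rfloor$. The two bets are updated in the same rounds, and $\ell_{y',z'}\le\ell_{y,z}$ on $[0,1]$. So the probe multipliers of $(y',z')$ are at least those of $(y,z)$. As the logarithm is $2$-Lipschitz on $[\frac12,\infty)$,
\begin{equation}\label{eq:near}
\log M^{y',z'}(a)\ge\log M^{y,z}(a)-2\sum_{t\in\mathcal T(a)}\epsilon_n\,(\ell_{y,z}-\ell_{y',z'})\big(r^t(a^t)\big),
\end{equation}
where $\mathcal T(a)$ is the set of rounds with a reference pull in which $a$ is active.

\begin{lemma}[probes]\label{lem:probe}
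Every arm $a$ with $\Delta(a)>0$ satisfies
\[
d(\theta(a))\,Y(a)\le L+2\log(1+L)+5\Lambda+\frac{\Delta(a)}k\Rref+2+\log\big(2H(1+Y(a))\big).
\]
\end{lemma}

\begin{proof}
Write $\theta,\Delta,Y$ for the quantities of arm $a$, and consider the bet $(\Delta,0)$, which is updated in every search round. If $\theta>0$, concavity gives $\log(1-\Delta r)\ge r\log\theta$, and so
\[
\Exp_t\log\big(1-\Delta r^t(a)\big)\ge q^t\theta\log\theta .
\]
This also holds for $\theta=0$, since then $r^t(a)=0$ almost surely. For reference pulls we use $\log(1+\epsilon_n\Delta r)\ge(\epsilon_n\Delta-\epsilon_n^2)r$. When $a$ is active, the conditional expected increment of $\log M^{\Delta,0}(a)$ is therefore at least
\[
w_t\epsilon_nq^t\theta\log\theta+w_t(\epsilon_n\Delta-\epsilon_n^2)q^tm_n
=w_tq^t\big(\epsilon_nd(\theta)-\epsilon_n\Delta(1-m_n)-\epsilon_n^2m_n\big).
\]
Sum over rounds, using $\epsilon_n\le1/k$, $\epsilon_n^2\le1/n$, \eqref{eq:clock}, and \eqref{eq:sums}:
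\[
\Exp\log M^{\Delta,0}(a)\ge d(\theta)Y-\frac\Delta k\Rref-\Lambda .
\]
Let $h=\Delta/(1+Y)$, which is deterministic. The set $[\Delta-h,\Delta]\times\{0\}$ has prior mass $h/2$. For every bet in it, the term subtracted in \eqref{eq:near} is at most $2h\sum_{t\in\mathcal T(a)}\epsilon_nr^t(a^t)$. This has expectation at most $2hY\le2$. Hence
\[
\Exp\log W(a)\ge\Exp\log M^{\Delta,0}(a)-2-\log\frac{2(1+Y)}\Delta .
\]
Combining the last two displays with \eqref{eq:cap} and $1/\Delta\le H$ proves the lemma.
\end{proof}

\begin{lemma}[the search is short]\label{lem:short}
If the best arm is unique, then $\Lambda$, $\Rref/H$, and $\log(1+Y(a))$ for $a\ne a^\star$ are all $O(\log(HL))$, with absolute constants.
\end{lemma}

\begin{proof}
We have $H\ge k-1\ge1$, $L\ge2$, and $\Lambda\ge\log2$. Lemma~\ref{lem:ref} thus gives $\Rref=O(H\Lambda)$. For $a\ne a^\star$, the number $d=d(\theta(a))$ lies in $[1/(2H^2),1]$ by \eqref{eq:d}. Substituting $\log(1+Y(a))\le\frac d2(1+Y(a))+\log\frac2d$ in Lemma~\ref{lem:probe} gives the crude bound
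\begin{equation}\label{eq:crude}
Y(a)=O(H^3L\Lambda).
\end{equation}

Let $N_0$ be the number of reference clicks on suboptimal arms. Since $\theta(a)\le H\Delta(a)$ for these arms, $\Exp N_0\le H\Rref$. Let $U$ be the sum of $\epsilon_n|\A_t\setminus\{a^\star\}|$ over rounds with a reference click. Then $\Exp U\le\sum_{a\ne a^\star}Y(a)$.

All but at most $1+N_0$ reference clicks occur while $a^\star$ is the incumbent. Such a click occurs in a search round, so some suboptimal arm is active, and the click adds at least $1/\sqrt{kN}$ to $U$. Therefore
\[
N\le k+1+N_0+U\sqrt{kN},\qquad\text{and so}\qquad\sqrt N\le k+1+N_0+U\sqrt k .
\]
By Jensen's inequality and \eqref{eq:crude}, $e^{\Lambda/2}\le\Exp\sqrt N=O(H^5L\Lambda)$. Since $\Lambda\le4e^{\Lambda/4}$, we get $e^{\Lambda/4}=O(H^5L)$, that is, $\Lambda=O(\log(HL))$. The other claims follow from $\Rref=O(H\Lambda)$ and \eqref{eq:crude}.
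\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Apply \eqref{eq:clock2} with $g_n=k\epsilon_n=\sqrt{k/n}$. With \eqref{eq:sums}, this gives $\sum_aY(a)\le\Rref+2\sqrt{kQ}$. By \eqref{eq:split} and Lemmas~\ref{lem:ref} and~\ref{lem:exploit},
\[
\Reg\le48k+54+102\sqrt{kQ}.
\]
This suffices if $Q\ge k$. Otherwise $\Reg\le Q\le\sqrt{kQ}$.

(b) Multiply the bound of Lemma~\ref{lem:probe} by $\Delta(a)/d(\theta(a))$ and sum over $a\ne a^\star$. By \eqref{eq:d} and Lemma~\ref{lem:short},
\[
\sum_a\Delta(a)Y(a)\le C^\star\big(L+O(\log(HL))\big)+2\Rref .
\]
Now use \eqref{eq:split} with $C^\star\le2H$, $\Rref=O(H\log(HL))$, and $\Rexp\le54$. This proves the first bound. If $H\le Q$, then $\log(HL)\le2L$ and the second bound follows. If $H>Q$, then $\Reg\le Q\le HL$.
\end{proof}

For Theorem~\ref{thm:adapt} we repeat the analysis of probes with a better bet. In the i.i.d.\ case, the bet comes from a known dual formula.

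\begin{lemma}[\cite{HT10}; see also \cite{GHMS22}]\label{lem:HT}
For every distribution $\mathcal F$ on $[0,1]$ and every $q\in(0,1)$,
\[
\Kinf(\mathcal F,q)=\max_{0\le\lambda\le1/(1-q)}\Exp_{r\sim\mathcal F}\log\big(1-\lambda(r-q)\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
In both parts $q^t\ge q$. Fix $a\ne a^\star$ and write $\theta,\Delta,Y$ for its quantities. By Lemma~\ref{lem:short}, each of $\Lambda$, $\Rref$, and $\log(1+Y)$ is $O(\log\log T)$.

\paragraph{A good bet bounds the probes.}
Suppose that a fixed bet $(y,z)$ with $y>0$ and payoff $\ell$, and a constant $\kappa>0$, satisfy in every round
\begin{equation}\label{eq:goodbet}
\Exp_t\log\big(1-\ell(r^t(a))\big)+\ell(q^t)\ge\kappa q^t .
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
Y\le\kappa^{-1}\log T+O(\log\log T).
\end{equation}

The bet is updated in all search rounds of phases $n\ge n_0:=4(\lfloor z\rfloor+1)^2$. By \eqref{eq:clock2}, rounds in which it is not updated contribute at most $\Rref+n_0$ to $Y$. Let $\lambda=y+z$. Then $|\ell|\le\lambda$ on $[0,1]$ and $\ell(q^tm_n)=\ell(q^t)-\lambda q^t(1-m_n)$. Recall that $\log(1+v)\ge v-v^2$ for $v\ge-1/2$. When the bet is updated and $a$ is active, the conditional expected increment of $\log M^{y,z}(a)$ is thus at least
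\begin{align*}
&w_t\epsilon_n\Exp_t\log\big(1-\ell(r^t(a))\big)+w_t\big(\epsilon_n\ell(q^tm_n)-\epsilon_n^2\lambda^2\big)\\
&\qquad\ge\kappa w_tq^t\epsilon_n-\lambda w_tq^t(1-m_n)-\lambda^2w_t\epsilon_n^2 .
\end{align*}
By \eqref{eq:clock2}, \eqref{eq:sums}, and $q^t\ge q$, we have $\Exp\sum_tw_t\epsilon_n^2\le(\Rref+\Lambda)/q$. Hence
\[
\Exp\log M^{y,z}(a)\ge\kappa Y-O(\log\log T).
\]
Put $h=\min\{y,\lfloor z\rfloor+1-z\}/(2+Y)$. The box $[y-h,y]\times[z,z+h]$ has prior mass at least $h^2e^{-z-1}/2$. Inequality \eqref{eq:near} applies to each of its bets, and the subtracted term is at most $2h\sum_{t\in\mathcal T(a)}\epsilon_n$. This has expectation at most $2hY/q\le2/q$. So $\Exp\log W(a)\ge\kappa Y-O(\log\log T)$, and \eqref{eq:cap} gives \eqref{eq:claim}.

\paragraph{The bet for (a).}
Take $y=\Delta$ and $z=q\Delta/(1-q)$. Then $1-\ell(r)=r\theta+(1-r)(1+z)$. By concavity of the logarithm, the left side of \eqref{eq:goodbet} is at least $g(q^t)$, where
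\[
g(x)=x\theta\log\theta+(1-x\theta)\log(1+z)+\ell(x).
\]
(For $\theta=0$ this is an equality, because $r^t(a)=0$.) The function $g$ is affine, and $g(0)=\log(1+z)-z\le0$. So $g(x)/x$ is nondecreasing for $x>0$. Also $\ell(q)=0$ and $1+z=(1-q\theta)/(1-q)$, which give $g(q)=\kl(q\theta,q)$. Thus \eqref{eq:goodbet} holds with $\kappa=\kl(q\theta,q)/q$.

\paragraph{The bet for (b).}
Let $\lambda$ attain the maximum in Lemma~\ref{lem:HT} for $\mathcal F(a)$. Pinsker's inequality gives $\Kinf(\mathcal F(a),q)>0$, so $\lambda>0$. Take $y=\lambda(1-q)\in(0,1]$ and $z=\lambda q$. Then $\ell(r)=\lambda(r-q)$. Since $q^t\equiv q$, condition \eqref{eq:goodbet} holds with $\kappa=\Kinf(\mathcal F(a),q)/q$.

In each case, substituting \eqref{eq:claim} in \eqref{eq:split} and using Lemma~\ref{lem:exploit} completes the proof.
\end{proof}

\begin{remark}
The probe rate $\epsilon_n=1/\sqrt{kn}$ meets three requirements. The sum of $k\epsilon_n$ is of order $\sqrt{kN}$, which preserves the minimax rate. The sum of $\epsilon_n^2$ is logarithmic in $N$, so noise in the reference barely affects the evidence. The sum of $\epsilon_n$ grows polynomially in $N$, so the search needs few phases.
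\end{remark}

\section{Attacks against every algorithm}\label{sec:attacks}
The two attacks that \cite{LMP20} run against specific algorithms also show that our bounds are tight. The lower bounds below are direct applications of classical ones.

\subsection{Small means}
Call an algorithm \emph{consistent} if, on every i.i.d.\ Bernoulli instance with a unique best arm, its regret is $o(T^\alpha)$ for all $\alpha>0$. TEP is consistent by Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
Fix $\theta$ with a unique best arm, and fix $q\in(0,1)$. On i.i.d.\ Bernoulli rewards with means $q\theta(a)$, every consistent algorithm has $\liminf_{T\to\infty}\Reg/\log Q\ge C(q)$. Moreover, $C(q)\to C^\star$ as $q\to0$.
\end{theorem}

\begin{proof}
The first claim is the Lai--Robbins bound \cite{LR85}. We recall the proof from \cite{GMS19} to show that it needs only instances with a unique best arm. Let $T_a$ count the pulls of an arm $a\ne a^\star$. Let $\Exp'$ refer to the instance in which the mean of $a$ is raised to $q'\in(q,1)$. The chain rule and data processing for relative entropy give
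\[
\Exp[T_a]\,\kl(q\theta(a),q')\ge\kl\Big(\frac{\Exp T_a}T,\frac{\Exp'T_a}T\Big)\ge\Big(1-\frac{\Exp T_a}T\Big)\log\frac T{T-\Exp'T_a}-\log2 .
\]
By consistency, $\Exp T_a$ and $T-\Exp'T_a$ are $o(T^\alpha)$ for all $\alpha>0$. So the right side is at least $(1-o(1))\log T$. Let $q'\downarrow q$, multiply by $q\Delta(a)$, and sum over $a$. Since $Q=qT$, the first claim follows. The second holds because
\[
\frac{\kl(qx,q)}q=x\log x+\frac{1-qx}q\log\frac{1-qx}{1-q}\longrightarrow d(x)\qquad\text{as }q\to0.\qedhere
\]
\end{proof}

Together with Theorems~\ref{thm:main} and~\ref{thm:adapt}, this identifies the optimal regret.

\begin{corollary}
Fix $\theta$ with a unique best arm. The worst-case regret of TEP over all adversaries is $(C^\star+o(1))\log T$. Over adversaries with $q^t\ge q$, where $q\in(0,1)$, it is $(C(q)+o(1))\log T$. No consistent algorithm has a smaller leading constant in either case.
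\end{corollary}

The same change of measure, with arbitrary alternatives on $[0,1]$, is the Burnetas--Katehakis bound \cite{BK96,GMS19}. It shows that the constant in Theorem~\ref{thm:adapt}(b) is optimal among algorithms that are consistent for all reward distributions on $[0,1]$.

\subsection{Cold start}
Let $Q_0$ be an integer with $k\le Q_0\le T$. For every algorithm, some i.i.d.\ Bernoulli instance forces pseudo-regret $\Omega(\sqrt{kQ_0})$ in $Q_0$ rounds \cite{ACFS02}. The adversary can set $q^t=0$ for the first $T-Q_0$ rounds, which reveals nothing about $\theta$, and then use such an instance. The total scaling is at most $Q_0$. So Theorem~\ref{thm:main}(a) is tight up to an absolute constant, however large $T$ is compared with the total scaling.

\section{Conclusion}\label{sec:conclusion}
We gave one algorithm that attains the exact logarithmic constant and the minimax rate under adversarial scaling, and that remains asymptotically optimal on i.i.d.\ instances. To leading order, an adaptive scaling adversary can do no more harm than one that keeps all means uniformly small.

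Two questions remain. Our logarithmic bounds for TEP assume a unique best arm, because exploitation starts only when at most one arm is active. Algorithm~\ref{alg:elim} handles ties but loses a constant factor, and we do not know whether $C^\star$ is attainable with ties. It would also be interesting to combine our guarantees with tolerance to additive corruptions, as in \cite{JZ26}.

\end{document}
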